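# Complete Separation of Communities by Discrete Ricci Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Ricci flow is used to find communities in networks because it is expected to shrink each community to a point and to stretch the edges between communities without bound. Ni, Lin, Luo and Gao proved a detection theorem for a symmetric family $G(a,b)$ and the uniform random walk. They left open the walks with kernel $e^{-d^p}$, $p>0$, which are used in practice. We settle that question for all $p>0$ and all idleness parameters $\alpha<1$. We then prove that the expected limit is reached, which is impossible for the uniform walk. Edges between communities grow like $(\log n)^{1/p}$, and the ratio of the two scales decays like $1/(n\log n)$. This holds on every $G(a,b)$ with one necessary exception. For $\alpha=0$ and $p\ge2$, it also holds for cliques of unequal sizes attached to an arbitrary graph. For positively curved communities joined by single edges, we find a number attached to each connecting edge whose sign decides whether the separation is stable.

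## 1 Introduction

A community in a network is a group of nodes that is well connected internally and weakly connected to the rest. Ni, Lin, Luo and Gao [1] proposed to find communities geometrically, by analogy with the neck pinches of Hamilton's Ricci flow. They repeatedly replace the length of each edge by the transport distance between the neighbourhoods of its endpoints, and then cut the long edges. In the picture behind the method, lengths tend to $\infty$ between communities and to $0$ inside them. We call this *complete separation*.

The theorem of [1] concerns the graph $G(a,b)$, $a>b\ge2$, formed by attaching a clique $K_{a+1}$ at each vertex of $K_{b+1}$. It treats the uniform walk, $\alpha=p=0$, and the authors state that they could not handle $p>0$. Their calculation separates the two kinds of edges by a threshold. However, the ratio of the longest edge inside a clique to an edge between cliques tends to a positive constant.

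### 1.1 Our Contribution

We prove complete separation for $p>0$ and determine its speed.

- Theorem 4.1 treats $G(a,b)$ for all $\alpha\in[0,1)$ and $p>0$, with exact asymptotic constants. It includes the choice $\alpha=\frac12$, $p=2$ made in [1].
- Theorem 4.2 keeps only the hypothesis "$a>b$", imposed at each vertex. For $\alpha=0$ and $p\ge2$, it allows any connected graph in place of $K_{b+1}$, and cliques of different sizes.
- Theorem 4.3 drops cliques and symmetry altogether. It gives a criterion for stable separation that is exact outside a borderline case.

The mechanism is a feedback. A long edge carries little mass, so the communities at its ends contract. The mass that still leaks across it keeps them slightly inflated, and this inflation lengthens the edge. The criterion compares that gain with the direct loss caused by the leak.

### 1.2 Related Work

The curvature and the continuous-time flow are due to Ollivier [2]. The closest work after [1] is by Tian, Lubberts and Weber [3, Theorem 6.3 of the arXiv version]. They compare the three edge weights of the same symmetric graphs inductively, and their paper works with the weight-dependent walk $\alpha=0$, $p=1$. Theorem 4.1(i) is a comparison of this kind for all parameters, and we claim no priority for its special cases. Hacquard [4] studies a hypergraph analogue.

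Existence of continuous-time flows is treated in [5, 6]. Li and Münch [7] prove convergence to constant curvature for a fixed walk with surgery. Rengaswami, Bourni and Maroulas [8] bound the initial curvature between communities. Kotharkar [9] follows finitely many reweighting steps in the block model, with transport costs held fixed. To our knowledge, complete separation, its rate and the stability criterion are new.

We borrow the reduction of $G(a,b)$ to three edge types from [1]. Bounding transport by test functions and separating fast from slow variables are standard techniques. Recursion (3) below has the form used to define bisimulation metrics [10].

## 2 Optimal Transport and Ollivier's Ricci Curvature

Let $G=(V,E)$ be a finite connected simple graph. A weight $w:E\to[0,\infty)$ induces a shortest-path pseudometric $d_w$. We call $w$ *metric* if $w(xy)=d_w(x,y)$ on every edge. A function $f$ is *$w$-Lipschitz* if $|f(x)-f(y)|\le w(xy)$ on every edge.

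The Wasserstein distance $W_w(\mu,\nu)$ is the least cost of transporting $\mu$ to $\nu$ with cost function $d_w$. Writing $\mu(f)=\sum_x\mu(x)f(x)$, Kantorovich duality states that
$$W_w(\mu,\nu)=\max\{\mu(f)-\nu(f): f\text{ is }w\text{-Lipschitz}\}.$$
As a function of $w$, the distance $W_w$ is nondecreasing, homogeneous, and $|V|$-Lipschitz in the maximum norm $\|\cdot\|$.

Fix $\alpha\in[0,1)$ and $p\ge0$, and put $\beta=1-\alpha$. The measures of [1] are
$$m_x(x)=\alpha,\qquad m_x(y)=\frac{\beta\, e^{-d_w(x,y)^p}}{\sum_{y'\sim x}e^{-d_w(x,y')^p}}\quad(y\sim x).$$
For $p=0$ they are uniform on the neighbours. The curvature of $xy$ is $1-W_w(m_x,m_y)/d_w(x,y)$.

## 3 Theory of the Discrete Ollivier Ricci Flow

As in the theorem of [1], we use neither normalization nor surgery:
$$w_{n+1}(xy)=W_{w_n}(m_x,m_y),\tag{1}$$
where the measures are computed from $w_n$. Initial weights are assumed metric. All later weights are metric by the triangle inequality for $W$. A prime on a quantity of the flow denotes its value after one step.

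The *communities* form a partition of $V$ into at least two connected sets, each with at least two vertices. An edge inside a community is *inner*. Any other edge is a *link*, and its endpoints are *gateways*. The network is *singly linked* if any two communities are joined by at most one link. A community may have many gateways, and a gateway may have many links.

Let $\ell_n$ be the smallest weight of a link and $t_n$ the largest weight of an inner edge. The flow *separates completely* if $\ell_n\to\infty$ and $t_n\to0$. It obeys the *logarithmic law* if
$$\ell_n^{\,p}=\log n+\log\log n+O(1),\qquad \frac{t_n}{\ell_n}\asymp\frac1{n\log n},\qquad \max_e w_n(e)=O(\ell_n).\tag{2}$$

Let $A$ be a community. For $x\in A$, let $k_x$ be the degree of $x$ in $G[A]$. Let $\bar m_x$ put mass $\alpha$ on $x$ and $\beta/k_x$ on each neighbour in $A$. For a weight $\omega$ on $G[A]$, define
$$(T\omega)(xy)=W_\omega(\bar m_x,\bar m_y).$$
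We call $A$ *positively curved* if $T\mathbf 1\le1-\kappa$ for some $\kappa>0$. This says that the unweighted graph $G[A]$ has positive curvature.

For such $A$ and $u\in A$, let $\chi_u$ be the indicator of the inner edges at $u$, and set
$$\rho_u^0=0,\qquad \rho_u^{j+1}=T\rho_u^j+\chi_u.\tag{3}$$
These weights are metric, increase with $j$, and are bounded by $1/\kappa$. Their limit satisfies $\rho_u=T\rho_u+\chi_u$. It describes the shape of $A$ under a unit leak at $u$. Define the *response* of $u$ and the *drift* of a link $uv$ by
$$R_u=\frac{\beta}{k_u}\sum_{x\in A,\ x\sim u}\rho_u(ux),\qquad \gamma(uv)=\frac{R_u-1}{k_u}+\frac{R_v-1}{k_v}.$$
Neither depends on $p$.

## 4 Results

### 4.1 Theoretical Results

**Theorem 4.1.** *Let $a>b\ge2$, $\alpha\in[0,1)$ and $p>0$. Run the flow on $G(a,b)$ from unit weights.*

*(i) The flow detects the communities at every step: $\sup_{n\ge1}t_n/\ell_n<1$.*

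*(ii) If $(a,b)\ne(3,2)$, the flow separates completely. With*
$$R=\frac{\beta}{1-|\alpha-\beta/a|},\qquad \Gamma=\frac\beta a\,(2bR-b-1)>0,$$
*we have*
$$e^{\ell_n^p}\sim p\,\Gamma\, n\log n,\qquad \frac{t_n}{\ell_n}\sim\frac{bR}{ap\,\Gamma}\cdot\frac1{n\log n}.$$

*(iii) On $G(3,2)$ with $\alpha\ge\frac13$ and $p>1$, the flow does not separate completely.*

**Theorem 4.2.** *Let $H$ be any connected graph with at least two vertices. At each vertex $u$ attach a clique consisting of $u$ and $a_u>\deg_H u$ new vertices, and take these cliques as the communities. Let $\alpha=0$ and $p\ge2$, and start from unit weights. Then $t_n<1$ and $\ell_n\ge\frac32$ for all $n\ge1$. The flow separates completely and obeys (2).*

**Theorem 4.3.** *Let $\alpha\in[0,1)$, and let $G$ be singly linked with positively curved communities.*

*(a) Suppose $\gamma>0$ on every link. For each $p>0$ there are $\delta,L>0$ such that every flow with $t_0\le\delta$ and $\ell_0\ge L$ separates completely and obeys (2).*

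*(b) Suppose in addition that, in the unweighted graph $G$, inner edges have positive curvature and links have negative curvature. Then the same conclusion holds from unit weights for all sufficiently large $p$.*

*(c) Suppose $\gamma<0$ on some link. For each $p>0$ there is $L>0$ with the following property. There are positive initial weights, with $t_0$ arbitrarily small and $\ell_0$ arbitrarily large, for which $\ell_n<L$ at some time $n$.*

The assumption $p>0$ cannot be dropped.

**Proposition 4.4.** *If $p=0$, no flow on a singly linked network separates completely. If all $\ell_n$ are positive, then $\limsup t_n/\ell_n\ge\beta/(3|V|)$.*

All four statements are proved in the supplementary materials.

### 4.2 Model Networks

For $\alpha=\frac12$ and $p=2$, Theorem 4.1(ii) reads
$$\ell_n\sim\sqrt{\log n},\qquad \frac{t_n}{\ell_n}\sim\frac{ab}{ab-a-b-1}\cdot\frac1{n\log n}.$$

Lemma A.3 gives the sign of the drift in three cases.

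- **Small idleness.** If all inner degrees are at most $\Delta$ and $\alpha<1/(2\Delta+1)$, every drift is positive. In particular, for $\alpha=0$, Theorem 4.3(a) applies to *every* singly linked network of positively curved communities.
- **Cliques.** If every community is $K_{a+1}$, $a\ge2$, the drifts are positive for $\alpha<1/(2a+1)$ and negative for $\alpha>1/(2a+1)$. So the preceding threshold is sharp. Theorem 4.1(ii) still holds above it, because the equal links of $G(a,b)$ lengthen one another.
- **Stars.** For $\alpha=\frac12$, stars with at least three leaves, linked at their centres, have positive drift.

## 5 Conclusion

The dependence of the walk on the metric turns separation by a threshold into complete separation. The ratio of scales is then of order $1/(n\log n)$, whatever the value of $p$. The borderline case $\min\gamma=0$ and a criterion for multiply linked communities remain to be studied. Normalized flows have bounded weights and need a different notion of separation.

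# Supplementary Materials

## A Theoretical Foundation

**Proof of Proposition 4.4.** Let $uv$ be a shortest link, $B$ the community of $v$, and $x$ an inner neighbour of $u$. The vertex $x$ has no neighbour in $B$. Testing with $\ell\mathbf 1_B$ gives, for every $p\ge0$,
$$t'\ge w'(ux)\ge\ell\, m_u(v).\tag{4}$$
For $p=0$ this yields $t_{n+1}\ge\beta\ell_n/|V|$, which excludes complete separation. If the bound on the upper limit failed, $\ell_{n+1}/\ell_n$ would eventually exceed a constant larger than $3$. This is impossible because $\|w_{n+1}\|\le3\|w_n\|$. ∎

In the rest of Sections A and B, $p>0$ and $G$ is as in Theorem 4.3, with a common $\kappa$ for all communities. The constants $C,c>0$ depend only on the network and $\alpha$, and **not on $p$**. The parameter $\eta>0$ is smaller than a suitable such constant. Put
$$\varphi(h)=he^{-h^p},\qquad \psi=\varphi(\ell),\qquad \varepsilon=t+\psi.$$

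Call a pair $\delta,L>0$ *admissible* if
$$\delta^p\le\eta,\qquad pL^p\ge1,\qquad pL^pe^{-L^p}\le\eta,\qquad \varphi(L)\le\eta\delta.$$
Such pairs exist for all $p$ and $\eta$. Admissibility forces $L^p>1$. Hence for $h\ge L$,
$$e^{-h^p}\le ph^pe^{-h^p}\le\eta,\qquad -\eta\le \frac{d\varphi}{dh}\le0.\tag{5}$$

Let $\Omega$ be the set of metric weights with $t\le\delta$ and $\ell\ge L$. For a link $e$ at $u$, put
$$S_{u,e}=\frac{\beta\,\ell\, e^{-w(e)^p}}{k_u},\qquad S_u=\sum_{\text{links }e\ni u}S_{u,e}\le|V|\psi.$$
Also let $J_x=\sum_{\text{links }xy}m_x(y)w(xy)$. On $\Omega$, the denominator in the definition of $m_x$ equals $k_x(1+O(\eta))$. Therefore
$$\|m_x-\bar m_x\|\le C\eta,\qquad \ell\,m_u(v)=(1+O(\eta))S_{u,uv},\qquad J_x\le C\psi.\tag{6}$$

A *barrier* on a community $A$ is a weight $\omega\le w$ on $G[A]$ with $\|\omega\|\le\ell/(4|V|)$.

**Lemma A.1.** *Let $w\in\Omega$.*

*(a) $c\psi\le t'\le(1-\kappa/2)t+C\psi$. In particular, $t'\le\delta$.*

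*(b) $|w'(e)-w(e)|\le C\varepsilon$ for every link $e$.*

*(c) If $u\in A$ is a gateway and $\omega$ is a barrier on $A$, then on $G[A]$*
$$w'\ge T\omega+S_u\chi_u-C\eta(\psi+\|\omega\|).$$

*(d) Let $e=uv$ be a link, let $\omega_u,\omega_v$ be barriers on its two communities, and let $D=\min\{w(e),\ell+\psi\}$. Then*
$$w'(e)\ge D+\sum_{x\in\{u,v\}}\Big[\bar m_x\big(d_{\omega_x}(x,\cdot)\big)-\frac{S_x+S_{x,e}}2-C\eta(\psi+\|\omega_x\|)\Big].$$
*In particular, $\ell'\ge\ell-C\psi$.*

*Proof.* (a) For $x\in A$, move the mass of $m_x$ outside $A$ back to $x$, at cost $J_x$. By (6), the result is within $C\eta t$ of $\bar m_x$. So for each inner edge $xy$,
$$w'(xy)\le (Tw)(xy)+J_x+J_y+C\eta t.\tag{7}$$
The upper bound follows from $Tw\le(1-\kappa)t$, and the lower bound follows from (4). Finally, $\psi\le\eta\delta$ gives $t'\le\delta$.

(b) Each $m_x$ is within $t+J_x$ of the point mass at $x$.

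(c) Let $xy$ be an inner edge of $A$, labelled so that $y\ne u$. Choose an $\omega$-Lipschitz function $f$ on $A$ with $\bar m_x(f)-\bar m_y(f)=(T\omega)(xy)$ and $\min f=0$. Then $f\le|V|\|\omega\|\le\ell$.

If $x=u$, extend $f$ by $\ell$ on every community reached by a link at $u$. In all remaining cases extend it by $0$. The extension takes values in $[0,\ell]$, so it is $w$-Lipschitz. Since $G$ is singly linked, $y$ has no neighbour in a community reached by a link at $u$. Now (6) gives the stated lower bound for $m_x(f)-m_y(f)$.

(d) Let $A\ni u$ and $B\ni v$ be the two communities. Put $f=D/2+d_{\omega_u}(u,\cdot)$ on $A$, $f=-D/2-d_{\omega_v}(v,\cdot)$ on $B$, and $f=0$ elsewhere. Since $D\le(1+\eta)\ell$, we have $|f|\le\ell$. As $e$ is the only link between $A$ and $B$, the function $f$ is $w$-Lipschitz. Moreover,
$$m_u(f)=\frac D2\big(1-m_u(V\setminus A)-m_u(v)\big)+\sum_{y\in A}m_u(y)\,d_{\omega_u}(u,y),$$
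and the symmetric formula holds for $-m_v(f)$. Apply (6). Zero barriers give the last assertion. ∎

We record two consequences. By (5), both partial derivatives of $(\ell,h)\mapsto\ell e^{-h^p}$ are at most $\eta$ in absolute value on $\{L\le\ell\le h\}$. Hence, if $w,w'\in\Omega$,
$$|\psi'-\psi|+|S_u'-S_u|\le C\eta\varepsilon,\qquad \varepsilon'\le C\varepsilon.\tag{8}$$
If $w_0,\dots,w_n\in\Omega$, summing part (a) gives
$$\sum_{i\le n}t_i\le Ct_0+C\sum_{i\le n}\psi_i.\tag{9}$$

**Lemma A.2.** *Suppose the flow separates completely. Then $\psi_{n+1}/\psi_n\to1$, and $c\psi_n\le t_n\le C\psi_n$ for large $n$. With $F(h)=e^{h^p}/h^p$,*
$$F(\ell_{n+1})-F(\ell_n)=(p+o(1))\,\frac{\ell_{n+1}-\ell_n}{\psi_n}.\tag{10}$$
*If also $\liminf(\ell_{n+1}-\ell_n)/\psi_n>0$, then (2) holds.*

*Proof.* Eventually $w_n\in\Omega$, and $\ell_{n+1}-\ell_n\to0$ by Lemma A.1(b). By Lemma A.1(a),
$$t_{n+1}\ell_{n+1}^p\le(1-\kappa/2+o(1))\,t_n\ell_n^p+o(1),$$
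so $t_n\ell_n^p\to0$. Part (b) now gives $\ell_{n+1}^p-\ell_n^p\to0$. Thus $\varphi(h)/\psi_n\to1$ uniformly for $h$ between $\ell_n$ and $\ell_{n+1}$. Dividing part (a) by $\psi_{n+1}$ gives the bounds on $t_n$. Equation (10) follows from $dF/dh=p(1-h^{-p})/\varphi(h)$.

Under the last hypothesis, $\ell_{n+1}-\ell_n\asymp\psi_n$, so $F(\ell_n)\asymp n$. Hence $e^{\ell_n^p}\asymp n\log n$, while $t_n/\ell_n\asymp e^{-\ell_n^p}$. Each link changes by $O(\psi_n)=O(\ell_{n+1}-\ell_n)$ per step, so its weight is $O(\ell_n)$. ∎

**Lemma A.3.** *Let $A$ be positively curved and $u\in A$.*

*(a) $R_u\ge\frac12$.*

*(b) If $k_x\le\Delta$ on $A$ and $\alpha<1/(2\Delta+1)$, then $R_u>1$.*

*(c) For $A=K_{a+1}$ with $a\ge2$, we have $R_u=\beta/(1-|\alpha-\beta/a|)$. For the centre of a star with $k$ leaves and $\alpha=\frac12$, we have $R_u=k/2$.*

*Proof.* (a) Let $Pf(x)=\bar m_x(f)$ and $g_j=\sum_{i<j}P^i\mathbf 1_u$. By duality and induction, $g_j$ is $\rho_u^j$-Lipschitz. Therefore
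$$R_u\ge g_j(u)-Pg_j(u)=1-P^j(u,u).$$
The Cesàro limit of $P^j(u,u)$ is the stationary probability $k_u/\sum_{x\in A} k_x\le\frac12$.

(b) Let $h$ be the least value of $\rho_u$ on an edge at $u$. Testing with $h\mathbf 1_u$ in $\rho_u=T\rho_u+\chi_u$ gives $h\ge1+(\beta/\Delta-\alpha)h$. Hence
$$R_u\ge\beta h\ge\frac{\beta}{1+\alpha-\beta/\Delta}>1.$$

(c) In the clique, $T$ multiplies both $\mathbf 1$ and $\chi_u$ by $|\alpha-\beta/a|<1$. In the star, $\chi_u=\mathbf 1$ and $T\mathbf 1=1-1/k$. Both graphs are thus positively curved, and (3) is a geometric series. ∎

## B Proof of Theorem 4.3

### B.1 Positive drift

Put $c_0=\min\{1,\beta\min_e\gamma(e)\}$. Fix $N$ such that, for every gateway $u$,
$$\bar m_u\big(d_{\rho_u^N}(u,\cdot)\big)\ge R_u-\frac{c_0}{4|V|}.$$
The number $N$ depends only on the network and $\alpha$.

**Lemma B.1.** *If $w_n,\dots,w_{n+N}\in\Omega$, then*
$$\ell_{n+N+1}-\ell_{n+N}\ge\tfrac12c_0\psi_n-C\eta\varepsilon_n.$$

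*Proof.* On the community of a gateway $u$, put $\omega_u^j=\min\{w_{n+j},S_u(n)\rho_u^j\}$. This is a barrier at time $n+j$, because $\|\omega_u^j\|\le C\psi_n\le C\eta L$. We claim that
$$\|\omega_u^j-S_u(n)\rho_u^j\|\le C\eta\varepsilon_n\qquad(0\le j\le N).$$
The case $j=0$ is trivial. If the claim holds for $j<N$, then Lemma A.1(c), (8), and the homogeneity and Lipschitz continuity of $T$ give
$$w_{n+j+1}\ge S_u(n)\,(T\rho_u^j+\chi_u)-C\eta\varepsilon_n.$$
This is the claim for $j+1$.

Apply Lemma A.1(d) to a link $e=uv$ at time $n+N$, with the barriers $\omega_u^N$ and $\omega_v^N$. Evaluating quantities without a time index at that time, we get
$$w'(e)\ge D+\sum_{x\in\{u,v\}}\Big[S_xR_x-\frac{S_x+S_{x,e}}2\Big]-\frac{c_0}2\psi-C\eta\varepsilon_n.$$
Since $R_x\ge\frac12$ and $S_x\ge S_{x,e}$, the sum is at least
$$\sum_{x\in\{u,v\}}S_{x,e}(R_x-1)=\beta\gamma(e)\,\ell e^{-w(e)^p}\ge0.$$
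If $w(e)\ge\ell+\psi$, then $D=\ell+\psi$. Otherwise $D\ge\ell$, and $\ell e^{-w(e)^p}\ge(1-\eta)\psi$ by (5). In both cases
$$w'(e)\ge\ell+\tfrac12c_0\psi-C\eta\varepsilon_n.$$
By (8) we may replace $\psi$ by $\psi_n$. ∎

Suppose now that
$$t_0\le\delta,\qquad \ell_0\ge L+\sqrt\eta\,\delta,\tag{11}$$
and that $w_0,\dots,w_n\in\Omega$. Then $t_{n+1}\le\delta$. Each of the first $N$ steps lowers $\ell$ by at most $C\varphi(L)\le C\eta\delta$. For the later steps use Lemma B.1 and (9). For small $\eta$ this gives
$$\ell_{n+1}\ge\ell_0-C\eta\delta+\frac{c_0}4\sum_{i\le n-N}\psi_i\ge L.$$
Thus the flow never leaves $\Omega$.

If $\sum\psi_i=\infty$, the last display gives $\ell_n\to\infty$. Otherwise $\psi_n\to0$, and since $\ell_n\ge L$ we again get $\ell_n\to\infty$. Lemma A.1(a) then gives $t_n\to0$. By Lemma A.2, $\varepsilon_n\le C\psi_n$ eventually. Lemma B.1 therefore supplies the last hypothesis of Lemma A.2. This proves (a).

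For (b), the weight $w_1$ does not depend on $p$, and the curvature hypothesis says that $t_1<1<\ell_1$. Choose $t_1<\delta<1<L<\ell_1$. Choose $\eta$ small enough for the argument above, with $\sqrt\eta\le\ell_1-L$. The pair $\delta,L$ is admissible for all large $p$, and $w_1$ satisfies (11). ∎

### B.2 Negative drift

Let $\gamma(e)<0$, where $e=uv$ joins $A\ni u$ to $B\ni v$. We argue on $A$, writing $\rho=\rho_u$. The same statements hold on $B$.

*Step 1: a linear majorant.* For each inner edge $xy$, fix a $d_\rho$-optimal plan from $\bar m_x$ to $\bar m_y$ and route it along $\rho$-shortest paths. Evaluating these routes with other weights defines a nonnegative matrix $M$. It satisfies $T\omega\le M\omega$ for all $\omega$, and $T\rho=M\rho$. Hence
$$\rho=\sum_{j<N}M^j\chi_u+M^N\rho\ \ge\ \rho_u^N+M^N\rho,$$
so $M^N\rho\to0$ as $N\to\infty$.

*Step 2: the flow on $G'=G[A\cup B]$.* Start with zero inner weights and any $w_0(e)=L'\ge L$. We first show that $w_n$ vanishes wherever $\rho$ does.

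Partition $A$ into classes, namely the components formed by the edges with $\rho=0$. If $\rho(xy)=0$, then $x,y\ne u$ and $(T\rho)(xy)=0$. So $x$ and $y$ have the same proportion of their neighbours in each class. If $w$ vanishes wherever $\rho$ does, then $d_w(x,\cdot)=d_w(y,\cdot)$ is constant on classes. Thus $m_x$ and $m_y$ give equal mass to each class, and $w'(xy)=0$. It follows by induction that $w_n\le Ct_n\rho$ on $G[A]$.

Suppose that $\ell_n\ge L$ for all $n$, so that $w_n\in\Omega$ for all $n$. By (6) and (7), on $G[A]$,
$$w_{n+1}\le Mw_n+S_u(n)\chi_u+C\eta\varepsilon_n.$$
Iterating and using (8), we obtain
$$w_{n+N}\le S_u(n)\rho+\zeta_Nt_n+C_N\eta\varepsilon_n,$$
where $\zeta_N\to0$ by Step 1. We choose $\zeta_N$ to serve for both $A$ and $B$.

Moving the mass in each community through its gateway gives
$$\ell'\le\big(1-m_u(v)-m_v(u)\big)\ell+\sum_{x\in A}m_u(x)d_w(u,x)+\sum_{y\in B}m_v(y)d_w(v,y).$$
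In $G'$ we have $S_u=\beta\psi/k_u$ and $S_v=\beta\psi/k_v$. Therefore
$$\ell_{n+N+1}-\ell_{n+N}\le\beta\gamma(e)\psi_n+2\zeta_Nt_n+C_N\eta\varepsilon_n.$$
Choose $N$ large, then $\eta$ small, and then an admissible pair $\delta,L$. These choices do not depend on $L'$. By (9),
$$\ell_{n+N+1}\le\ell_N-c\sum_{i\le n}\psi_i.$$
So $\ell_n$ is bounded, $\psi_n$ is bounded below, and the right side tends to $-\infty$. This contradiction shows that $\ell_n<L$ for some $n$.

*Step 3: return to $G$.* Give the inner edges weight $1/K$, the link $e$ weight $L'$, and all other links weight $K$. This weight is metric for large $K$. We claim that for each fixed $n$, as $K\to\infty$:

- the weights on $G'$ converge to those of Step 2;
- all other inner weights tend to $0$;
- all other links tend to $\infty$.

Assume this at time $n$. The denominators of the measures are bounded below and $\varphi(h)\to0$ as $h\to\infty$. So the mass on the other links can be moved back to its source at a cost tending to $0$. Also, distances in $A\cup B$ eventually agree with those of $G'$. This gives the first two claims at time $n+1$. Each $m_x$ stays within bounded distance of the point mass at $x$, which gives the third.

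Thus $w_n(e)<L$ for some $n$ and all large $K$. This proves (c). ∎

## C Proof of Theorem 4.1

Consider a community $K_{a+1}$, $a\ge2$, with a single gateway $u$, in a flow started from unit weights. By symmetry, its edges at $u$ share a weight $\sigma$, and its other edges share a weight $\tau\le2\sigma$.

The measure $m_u$ puts a mass $r$ on each non-gateway of the clique, and total mass $Q=\beta-ar$ outside it. Put $J=J_u$ and $\xi=\sigma^p-\tau^p$. A non-gateway sends mass $s$ to $u$ and mass $z$ to each other non-gateway, where
$$s=\frac{\beta}{1+(a-1)e^\xi},\qquad z=e^\xi s.$$

**Lemma C.1.** *We have*
$$\sigma'=J+|\alpha+Q-s|\,\sigma+\nu\tau,\qquad \tau'=|\alpha-z|\,\tau,\tag{12}$$
*where $\nu=\min\{|r-\alpha|,(a-1)|r-z|\}$ if $(r-\alpha)(r-z)<0$, and $\nu=0$ otherwise. Also,*
$$\sigma'\le J+(\alpha+|Q-s|)\,\sigma+r\tau.\tag{13}$$

*Proof.* Let $x$ be a non-gateway. The outside mass of $m_u$ must enter the clique through $u$, at cost $J$. The remaining difference from $m_x$ is $\alpha+Q-s$ at $u$, $r-\alpha$ at $x$, and $r-z$ at each of the other $a-1$ vertices. Since $w$ is metric, some optimal plan sends surpluses directly to deficits. It moves mass $|\alpha+Q-s|$ along edges at $u$, and mass $\nu$ along other edges.

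For (13), first move the mass $\alpha$ from $u$ to $x$, and treat the rest in the same way. Finally, the measures of two non-gateways differ only at those two vertices, by $\pm(\alpha-z)$. ∎

At time $0$ we have $J=Q$ and $s=z=\beta/a$. Hence
$$\sigma_1\ge Q+|\alpha+Q-\beta/a|\ge|\alpha-\beta/a|=\tau_1.\tag{14}$$

**Lemma C.2.** *On $G(a,b)$ we always have $e^\xi\ge0.86$, and $e^\xi\ge0.9$ if $a\ge4$. If $\alpha\ge1/a$, then $\xi\ge0$.*

*Proof.* Let $\alpha\ge1/a$. Then $z\le\beta/(a-1)\le\alpha$. If $\tau\le\sigma$, then $s\le z$, so $\tau'\le(\alpha-s)\sigma\le\sigma'$. Hence $\xi\ge0$ at all times.

Let $\alpha<1/a$. By (14) we may assume $n\ge2$. Then (12) gives $\tau\le1/(a(a-1))$, so
$$-\xi\le\tau^p(1-2^{-p})\le p\,\tau^p\log2\le\frac{\log2}{e\log(a(a-1))}.$$
This is below $0.143$ for $a=3$ and below $0.103$ for $a\ge4$. ∎

**Proof of (i).** All links have the same weight $\ell$. Put $\theta=e^{\sigma^p-\ell^p}$, so that $r=\beta/(a+b\theta)$ and $Q=b\theta r$. When we transport between the ends of a link, the mass in each clique passes through its gateway, and the masses at the other gateways cancel. Therefore
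$$\ell'=\big(\alpha+(a-\theta)r\big)\ell+2ar\sigma=\ell-(b+1)\theta r\ell+2ar\sigma.\tag{15}$$

Assume $\ell\ge t$ and $\sigma>0$, as holds at time $0$. Then $\theta\le1$ and $r\ge\beta/(a+b)$, and $s\le3r$ by Lemma C.2. So (12) and (13) give
$$0<b\theta r\ell\le\sigma'\le b\theta r\ell+\big(\alpha+(b+3)r\big)\sigma.\tag{16}$$
Since $a\ge b+1\ge3$, it follows that
$$\ell'-\sigma'\ge r\big((1-\theta)\ell+\sigma\big)>0.\tag{17}$$
Moreover, $\ell'\ge(\alpha+(2a-1)r)\tau\ge\tau$, while $\tau'\le\max\{\alpha,\frac12\}\tau$. By induction, for all $n\ge1$,
$$t_n<\ell_n,\qquad \tau_n/\ell_n\le\max\{\alpha,\tfrac12\}.$$
Equation (15) also gives $\frac25\le\ell'/\ell\le3$.

Suppose $\sigma_{n+1}/\ell_{n+1}\to1$ along a subsequence. By (17), $\theta_n\to1$ and $\sigma_n/\ell_n\to0$ along it, which forces $\ell_n\to0$. Then $\ell_{n-1}\to0$ and $\theta_{n-1}\to1$. Now the lower bound in (16) keeps $\sigma_n/\ell_n$ away from $0$, a contradiction. ∎

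**Proof of (ii).** Put $\Lambda=b\ell+(b+1)\sigma$. By (12),
$$\sigma'-\sigma\ge b\theta r\ell-(ar+s)\sigma.$$
When we combine this with (15), the terms in $\ell$ cancel:
$$\Lambda'-\Lambda\ge\beta\,\Phi\,\sigma,\qquad \Phi=\frac{(b-1)a}{a+b\theta}-\frac{b+1}{1+(a-1)e^\xi}.\tag{18}$$
The function $\Phi$ increases in $\xi$ and decreases in $\theta$. It is positive exactly when
$$(b-1)a(a-1)e^\xi>2a+b(b+1)\theta.\tag{19}$$
We show that $\Phi$ is eventually bounded below by a positive constant.

Take $e^\xi=0.9$ and $\theta=1$. If $b\ge3$, then (19) holds because $b(b+1)\le a(a-1)$ and $0.8(a-1)>2$. If $b=2$ and $a\ge5$, it holds because $0.9a(a-1)>2a+6$. By Lemma C.2, this settles every case except $(a,b)=(4,2)$.

In that case, $\Phi\ge\frac23-\frac3{3.7}>-0.15$ and $\sigma\le\Lambda/5$. With $g=1-0.03\beta$ we obtain
$$\Lambda_n\ge5g^n,\qquad \tau_n\le(1-\tfrac23\beta)^n\le g^{22n}.$$
Equations (15) and (16) give $\ell'-\alpha\ell\ge\frac32(\sigma'-\alpha\sigma)$. Hence $3\sigma_n-2\ell_n\le\alpha^n$, that is, $\ell_n\ge(\Lambda_n-\alpha^n)/4$.

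Let $n_0\ge1$ be the least integer with $g^{22n_0p}\le\frac14$. Suppose $n\ge n_0$ and $\Lambda_n\ge5g^{n_0}$. Since $\alpha\le g$,
$$\ell_n\ge g^{n_0-1}(5g-\alpha)/4\ge g^{n_0-1}.$$
So $\ell_n^p-\tau_n^p\ge4^{-1/22}-\frac14>0.68$, which gives $\theta\le\min\{1,0.51e^\xi\}$. Together with $e^\xi\ge0.9$, this implies $12e^\xi>8+6\theta$, which is (19). On this range $\Phi$ has a positive lower bound, by compactness and because $\liminf\Phi\ge\frac23$ as $\xi\to\infty$. By (18), the assumption $\Lambda_n\ge5g^{n_0}$ persists for all $n\ge n_0$.

In every case, then, $\Lambda_n$ eventually increases at each step by at least a fixed multiple of $\sigma_n$. Note that $b\ell\le\Lambda\le(2b+1)\ell$. If $\Lambda_n$ were bounded, $\ell_n$ would stay in a compact subset of $(0,\infty)$. Then (16) would bound $\sigma_n$ below, a contradiction. Hence $\ell_n\to\infty$.

By (i), $\theta_n\ell_n\to0$, so $J,Q\to0$. We also have $s\le\frac12$, and $\tau_n$ decays geometrically. So (12) gives $\sigma_n\to0$, and the flow separates completely.

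Lemma A.2 now gives $\sigma_n=O(\psi_n)$ and $\psi_{n+1}/\psi_n\to1$. In particular, $\tau_n=o(\psi_n)$. Since $r,s\to\beta/a$ and $\theta\ell\sim\psi$, equation (12) becomes
$$\frac{\sigma_{n+1}}{\psi_{n+1}}=\frac{b\beta}a+\Big|\alpha-\frac\beta a\Big|\frac{\sigma_n}{\psi_n}+o(1).$$
Thus $t_n\sim\sigma_n\sim(bR/a)\psi_n$. By (15), $(\ell_{n+1}-\ell_n)/\psi_n\to\Gamma$. We have $\Gamma>0$ because $R\ge a/(a+1)$ and $(a-1)(b-1)>2$. Finally, (10) gives $F(\ell_n)\sim p\Gamma n$, and both asymptotic formulas follow. ∎

**Proof of (iii).** Here $\xi\ge0$ by Lemma C.2, so $r,s\le\beta/3\le\min\{\alpha,z\}$. Therefore $\nu=0$ and (18) is an equality:
$$\Lambda'-\Lambda=3\beta\sigma\Big(\frac1{3+2\theta}-\frac1{1+2e^\xi}\Big).$$
This is negative when $e^\xi-1<\theta$. Suppose the flow separated completely. Since $p>1$, Lemma A.2 would give
$$\xi\le\sigma^p=O\big(\ell^pe^{-p\ell^p}\big)=o(\theta).$$
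Then $\Lambda_n$ would eventually decrease, contradicting $\ell_n\to\infty$. ∎

## D Proof of Theorem 4.2

We use the notation of Section C at each gateway $u$, with $a=a_u$ and $b=\deg_Hu\le a-1$. For each link $uv$ put $\theta_v=e^{\sigma_u^p-w(uv)^p}$. Then
$$r=\frac1{a+\sum_v\theta_v},\qquad Q=r\sum_v\theta_v,\qquad J=r\sum_v\theta_vw(uv).$$
Since $\alpha=0$, we have $\nu=\min\{r,(Q+r-s)_+\}$ in (12). In particular,
$$|Q-s|+\nu\le\max\{Q+r,s\}.\tag{20}$$
In this section let
$$\Lambda=\min_{\text{links }uv}\big(w(uv)+\sigma_u+\sigma_v\big).$$

**Lemma D.1.** *Let $\lambda\le\Lambda$, and suppose $\sigma_x\le\bar\sigma\le\lambda/2$ at every gateway $x$. For a link $uv$, put $q=m_u(v)$ and*
$$X_u=(1-Q)\lambda/2-q(\lambda/2-\sigma_v),$$
*and define $X_v$ symmetrically. Then $w'(uv)\ge X_u+X_v$, and*
$$X_u+\sigma_u'\ge\lambda/2+(Q-q)(\lambda/2-\bar\sigma)+\big(|Q-s|-Q\big)\sigma_u.\tag{21}$$

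*Proof.* Let $f=\lambda/2-\sigma_u$ at $u$ and $f=\lambda/2$ on the rest of its clique. Define $f$ in the same way on the clique of $v$, with the opposite sign, and put $f=0$ elsewhere. Every link $xy$ has weight at least $\lambda-\sigma_x-\sigma_y$, so $f$ is $w$-Lipschitz. Moreover, $m_u(f)=X_u$ and $m_v(f)=-X_v$.

For (21), insert
$$J\ge q(\lambda-\sigma_u-\sigma_v)+(Q-q)(\lambda-\sigma_u-\bar\sigma)$$
into $\sigma_u'\ge J+|Q-s|\sigma_u$. ∎

*Step 1: the first iteration.* Here $r=q=1/(a+b)$ and $s=1/a$. By (12), $\sigma'=2r$ if $b=1$, and $\sigma'=(2b+1)r-1/a$ if $b\ge2$. With (14), this gives
$$\tau'=\frac1a\le\sigma'\le\frac{2b}{2b+1}<1.$$
Take $\lambda=3$. Then $X_u=\frac32-\frac12(3b+1)r>\frac34$, so $\ell_1>\frac32$.

If $b=1$, then $X_u+\sigma'=\frac32$. If $b\ge2$, then
$$X_u+\sigma'-\frac32=\frac{b+1}{2(a+b)}-\frac1a.$$
This is nonnegative except at $(a,b)=(3,2)$, where it equals $-\frac1{30}$. Hence $\Lambda_1\ge\frac{44}{15}$.

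*Step 2: the second iteration.* At time $1$ we have $\theta_v\le e^{1-w(uv)^2}$ and $w(uv)\ge\frac32$. Hence $\theta_v\le0.287$. By monotonicity in $w(uv)$, also
$$\theta_v\,(w(uv)+h)\le0.287\,(\tfrac32+h)\qquad(h\ge-0.56).$$
Take $\lambda=\frac{44}{15}$ and $\bar\sigma=1$ in (21). Then
$$X_u+\sigma'-\frac\lambda2\ge-q-\frac8{15}(Q-q)\ge-0.287\,\frac{8b+7}{15a}>-0.154.$$
So $\Lambda_2\ge2.62$.

If $Q\ge s$, then $\sigma'\le J+Q+r/2$. Using $1=r(a+\sum\theta_v)$, we get
$$\sigma'-0.56\le r\big(0.287\cdot1.94\,b+0.5-0.56a\big)<0.$$
If $Q<s$, then $\tau\le\sigma$ gives $s\le1/a\le Q+r$. Thus $\sigma'\le J+r\sigma$, and
$$\sigma'-0.56\le r\Big(0.287\cdot0.94\,b+\frac{2b}{2b+1}-0.56a\Big)<0.$$

*Step 3: an invariant region.* We have shown that, at time $2$,
$$\Lambda\ge2.62,\qquad t\le0.56,\qquad \tau\le\tfrac12\ \text{ in every clique}.\tag{22}$$
Assume (22). Then $\ell\ge\frac32$ and $-\frac14\le\xi\le0.56^2$. It follows that $\theta_v<0.145$ and $J<0.22$, and that $Q+r$, $s$ and $z$ are all below $0.58$. By (12) and (20),
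$$t'\le\max_uJ_u+0.58\,t<0.56,\qquad \tau'\le\tau.\tag{23}$$

Next, $q\le\theta_v/a$ and $s\ge e^{-\sigma^p}/a$. Therefore
$$q/s\le e^{2\cdot0.56^2-2.25}<\tfrac15.$$
Apply (21) with $\lambda=\Lambda$ and $\bar\sigma=0.56$, using $|Q-s|\ge(s-Q)/3$:
$$X_u+\sigma'-\frac\Lambda2\ge(Q-q)\Big(0.75-\frac{4\sigma}3\Big)+\frac{(s-4q)\sigma}3\ge\frac{s\sigma}{15}.\tag{24}$$
Thus $\Lambda'\ge\Lambda$, and (22) holds for all $n\ge2$.

*Step 4: divergence.* Suppose $\Lambda_n\le K$ for all $n$. For $n\ge3$, let $uv$ be a link attaining $\Lambda_{n+1}$. From time $2$ on, a link changes by at most $2(0.22+0.56)<2$ per step. So $w_{n-1}(uv)\in[\frac32,K+4]$. Hence $\sigma_u(n)\ge J_u(n-1)$ is bounded below by a positive number independent of $n$. By (24), so is $\Lambda_{n+1}-\Lambda_n$, a contradiction.

Therefore $\Lambda_n\to\infty$ and $\ell_n\to\infty$. Then $J_u\to0$ at every gateway, and (23) gives $t_n\to0$. By Lemma A.3(c), $R_u=a_u/(a_u-1)>1$, so all drifts are positive. Theorem 4.3(a), applied from a sufficiently late time, yields (2). ∎
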